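# A Sharp Consistency Threshold for Robust Best Subset Selection with Fixed MM-Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The FAMM procedure of Huang, Muller and Tarr (2026) ranks regression models by a robust bootstrap criterion that reuses the weights of a single MM-fit. Its consistency theorem assumes a fixed number $p$ of predictors, bootstrap samples of size $m=o(\sqrt n)$ and an exact bootstrap expectation. We determine when FAMM identifies the true model among all $2^p$ subsets, for correlated Gaussian predictors and $p$ as large as $n$ up to logarithmic factors. The penalty, the size $m$ and the number $B$ of bootstrap samples combine into one explicit index $\Lambda_n$. The probability of correct selection tends to one if $\liminf\Lambda_n/\log p>1$, and to zero if $\limsup\Lambda_n/\log p<1$. No moments of the errors are required, and the non-smooth trimmed loss used in practice is covered. For fixed $p$, general designs and symmetric errors, we give a necessary and sufficient condition that holds for every $B\ge1$.

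## 1 Introduction

A few outliers can change the outcome of a subset search based on least squares. Müller and Welsh (2005) addressed this with a robust version of the bootstrap criterion of Shao (1996). Their criterion adds an in-sample loss, a penalty $\delta$ per variable, and a prediction loss estimated by a stratified $m$ out of $n$ bootstrap. Müller and Welsh (2009) extended it to generalised linear models, and allowed $m=o(n)$ after a bias adjustment. Salibián-Barrera and Van Aelst (2008) reduced its cost through the fast and robust bootstrap.

Huang, Muller and Tarr (2026) reduced the cost further. Their Fast Approximate MM-Estimator (FAMM) computes one MM-fit and then uses weighted least squares (WLS) for every model and resample. Their main theoretical result is that FAMM is selection consistent when the criterion uses the MM-weights, $p$ is fixed, $m=o(\sqrt n)$ and $\delta=o(n/m)$.

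This leaves out the setting for which FAMM was designed. It is intended for large model spaces, and it is run with $m=n/2$, $\delta=2\log n$, $B=100$ resamples and the loss $\min(z^2,4)$. These choices violate both rate conditions. The loss is also too rough for the existing theory, as Müller and Welsh (2009) point out.

We analyse the procedure as it is run. Theorem 1 shows that consistency over all subsets is decided by comparing
$$
\Lambda_n=\frac{t_n\delta}{A}+\frac B2\log\Big(1+\frac{2t_n\tau^2n}{mB}\Big)
$$
with $\log p$. Here $A$, $\tau$ and $t_n$ are explicit and of order one. The second term is the penalty supplied by the bootstrap, discounted for Monte Carlo error. Under normal errors, the tuning above succeeds for $p=n^{0.52}$ and fails for $p=n^{0.54}$. Theorem 2 returns to fixed $p$ and replaces the two rate conditions by the exact requirement $\delta+n/m\to\infty$.

The four papers on robust bootstrap selection cited above are the closest earlier work, and all keep $p$ fixed. So does the basic selection theory of Shin and Park (2026), who also work from a single robust fit and reach larger $p$ by screening. Shao (1993) gave a sufficient, diverging number of random splits for cross-validation in fixed dimension. Feng and Yu (2019) proved a restricted form of consistency for cross-validation in high dimension. For criteria without resampling, the role of a penalty of order $\log p$, and the difficulty of BIC beyond $p=\sqrt n$, are known from Chen and Chen (2008) and Kim, Kwon and Choi (2012). We are not aware of an earlier sharp threshold for a robust bootstrap criterion.

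Section 2 defines the procedure and Section 3 states the results. Section 4 evaluates the threshold, and Section 5 discusses its limits. Proofs are in the appendices.

## 2 Preliminaries

Let $y_i=x_i^\top\beta+\epsilon_i$ for $i=1,\dots,n$, with $x_i\in\mathbb R^p$ and design matrix $X$. A model is a set $\alpha\subseteq\{1,\dots,p\}$ of size $p_\alpha$. The true model $\alpha_0$ is the support of $\beta$, and a model is *correct* if it contains $\alpha_0$. We write
$$
s=p_{\alpha_0},\qquad \beta_{\min}=\min_{j\in\alpha_0}|\beta_j|,\qquad \lambda=n/m .
$$

### 2.1 Fixed MM-Weights

Let $\hat\beta$ be the full-model MM-estimator (Yohai, 1987), with score $\psi(z)=zV(z)$, scale $\hat\sigma_1$ and residuals $r_i$. Its weights $v_i=V(r_i/\hat\sigma_1)$ satisfy
$$
\sum_{i=1}^n v_ir_ix_i=0. \tag{1}
$$
The ordered residuals divide the observations into a fixed number $H$ of equal strata. We assume that $H$ divides $n$ and $m$. Each of $B$ independent resamples draws $m/H$ triples $(y_i,x_i,v_i)$ with replacement from every stratum.

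Let $\hat\beta_{0,\alpha}$ be the WLS fit of model $\alpha$ to the data, and $\hat\beta_{\ell,\alpha}$ its WLS fit to resample $\ell$. Both are padded with zeros. If a fit is not unique, any solution may be used.

### 2.2 Robust Model Selection Criterion

Put $\omega_0=1$ and $\omega_\ell=1/B$ for $\ell\ge1$. Let $\hat\sigma$ be the median absolute deviation (MAD) of the residuals. Algorithm 1 of Huang et al. (2026), with criterion weights $v_i$, minimises
$$
M_n(\alpha)=\frac{\hat\sigma^2}{n}\left[\delta p_\alpha+\sum_{\ell=0}^B\omega_\ell\sum_{i=1}^nv_i\,\rho\Big(\frac{y_i-x_i^\top\hat\beta_{\ell,\alpha}}{\hat\sigma}\Big)\right]. \tag{2}
$$
The quantities $p$, $\beta$, $m$, $B$ and $\delta\ge0$ may depend on $n$.

## 3 A Sharp Threshold for FAMM

### 3.1 Conditions

Angle brackets denote expectations in which $V,V',\psi,\psi'$ are evaluated at $\epsilon/\sigma_1$, and $\rho',\rho''$ at $\epsilon/\sigma$. The scales $\sigma_1$ and $\sigma$ are those of Condition (B).

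**(A)** The $x_i$ are independent $N(0,\Sigma)$, and the eigenvalues of $\Sigma$ lie in $[\kappa,1]$ for a fixed $\kappa>0$. The errors are independent of $X$ and i.i.d. with a fixed continuous distribution $F$. Also $p\to\infty$ and $1\le s\le p/2$.

**(B)** The residuals and $\hat\sigma_1$ are unchanged by $y\mapsto y+Xc$ and by invertible linear transformations of the predictors. In probability, $\|\hat\beta-\beta\|\to0$, $\hat\sigma_1\to\sigma_1>0$ and $\hat\sigma\to\sigma>0$.

**(C)** The function $V:\mathbb R\to[0,1]$ is even, compactly supported and has a Lipschitz derivative, and $\langle\psi'\rangle>0$.

**(D)** We have $m\le n$, $\log B=O(\log n)$ and $(p+s\log^2n)\log n=o(m)$. In addition, either $ns\log^2n=o(m^2)$ or $\log p=O(B)$.

**(E)** The loss $\rho$ is even and non-decreasing on $[0,\infty)$, with $\rho(0)=0$ and $\langle V\rho''\rangle>0$. One of the following holds.

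- **(E.1)** The derivative $\rho''$ is bounded and Lipschitz.
- **(E.2)** The loss is $\rho(z)=\min(z^2,b^2)$, $F$ has a Lipschitz density $f$, and $(p+s^2)\log^2n=o(n)$. In this case $\rho''$ is a measure, and
$$
\langle V\rho''\rangle=2\,\mathbb E\big[V(\epsilon/\sigma_1)1\{|\epsilon|\le b\sigma\}\big]-2b\sigma V(b\sigma/\sigma_1)\{f(b\sigma)+f(-b\sigma)\}.
$$

**(F)** Let $\gamma_0\sim N(0,1)$ be independent of $\epsilon$, and put $h(r)=\mathbb E[V(\epsilon/\sigma_1)\rho\{(\epsilon-r\gamma_0)/\sigma\}]$. Then $h(r)>h(0)$ for all $r>0$. Moreover,
$$
s(\delta+\lambda)=o\{n\min(1,\beta_{\min}^2)\}.
$$

The upper bound $1$ in (A) is a normalisation. Condition (B) asks for no rate of convergence. Smucler (2016, Lemma 4.1 and Theorem 4.3) shows that the bisquare S-scale and MM-estimator are consistent for such designs when $p/n\to0$ and $F$ has an even density that decreases strictly on $[0,\infty)$. The MAD then converges too, since $n^{-1}\sum_i(r_i-\epsilon_i)^2\to0$.

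For such densities and bisquare weights, $V(\cdot/\sigma_1)f$ is even and decreases strictly in $|e|$ wherever it is positive. This gives $\langle V\rho''\rangle>0$ and $h(r)>h(0)$ for the trimmed loss. For $\rho(z)=z^2$, these two inequalities need no assumption on the shape of $F$.

If $s$ is bounded and $\delta+\lambda=O(\log p)$, Condition (F) allows any $\beta_{\min}$ of larger order than $\sqrt{\log p/n}$.

### 3.2 Consistency

Define
$$
A=\frac{\langle V\rho''\rangle}{2\sigma^2},\qquad \tau^2=\frac{\sigma_1^2\langle\psi^2\rangle}{\langle V\rangle^2},
$$
$$
\varphi_1(e)=\frac{\sigma_1\psi(e/\sigma_1)}{\langle\psi'\rangle},\qquad
\varphi_2(e)=\frac{V(e/\sigma_1)\rho'(e/\sigma)-\sigma_1^{-1}\langle V'\rho'\rangle\varphi_1(e)}{2A\sigma}.
$$
The function $\varphi_1$ linearises the MM-estimator, and $\varphi_2$ linearises the gradient of the weighted loss. The term with $V'$ accounts for the dependence of the weights on the fit.

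Let $\Omega$ be the second moment matrix of $(\varphi_1-\varphi_2,\varphi_2)(\epsilon)$. The largest eigenvalue of $\operatorname{diag}(-g,2)\Omega$ is
$$
\nu(g)=\Omega_{22}-\tfrac g2\Omega_{11}+\big\{(\Omega_{22}-\tfrac g2\Omega_{11})^2+2g\det\Omega\big\}^{1/2}.
$$
It is non-increasing in $g$, and Appendix A.1 shows that it is positive for $g>0$. Hence there is a unique $t_n>0$ with
$$
2t_n\,\nu\Big(1+\frac1{1+2t_n\tau^2\lambda/B}\Big)=1,
$$
and it lies between $1/\{2\nu(1)\}$ and $1/\{2\nu(2)\}$. Set
$$
\Lambda_n=\frac{t_n\delta}{A}+\frac B2\log\Big(1+\frac{2t_n\tau^2\lambda}{B}\Big). \tag{3}
$$
For the squared loss, $\varphi_1=\varphi_2$ and $t_n=1/(4\mathbb E\varphi_1^2)$.

**Theorem 1.** *Assume Conditions (A)–(E).*

*(a) If (F) holds and $\liminf\Lambda_n/\log p>1$, then*
$$
\mathbb P\{M_n(\alpha)>M_n(\alpha_0)\text{ for every }\alpha\ne\alpha_0\}\to1 .
$$

*(b) If $\limsup\Lambda_n/\log p<1$, then, whatever the signal strength,*
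$$
\mathbb P\{M_n(\alpha_0\cup\{j\})<M_n(\alpha_0)\text{ for some }j\notin\alpha_0\}\to1 .
$$

Three special cases follow from (3), under the conditions of the theorem.

1. If $m$ is proportional to $n$, the bootstrap contributes only $O(1)$. The critical penalty is $(A/t_n)\log p$.
2. If $\delta=0$ and $B/\log p\to\infty$, the critical resample size is $\tau^2n/\{2\nu(2)\log p\}$.
3. Let $\delta=0$, let $B$ and $s$ be fixed, and take $p\asymp n^a$ and $m\asymp n^{a'}$ with $\max(a,1/2)<a'<1$. Then FAMM is consistent if $B>2a/(1-a')$ and inconsistent if $B<2a/(1-a')$.

The proof uses the rotational invariance of equivariant fits under Gaussian designs, a device also used by El Karoui et al. (2013). Here it turns Euclidean error bounds into bounds that hold for all subsets at once.

### 3.3 Fixed Dimension

For fixed $p$, the design need not be Gaussian and may include an intercept. We allow $B=\infty$, meaning the exact bootstrap expectation.

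**Theorem 2.** *Let $p$ and $\beta$ be fixed, with $s<p$. Assume the following.*

- *The design is deterministic, $n^{-1}X^\top X\to\Sigma\succ0$, and $\lim_{K\to\infty}\limsup_nn^{-1}\sum_i\|x_i\|^41\{\|x_i\|>K\}=0$.*
- *The errors are i.i.d., continuous and symmetric.*
- *The limits in (B) hold, as do (C) and (E) with (E.1). The loss $\rho$ is bounded, and $\psi$ takes each non-zero value finitely often.*
- *The function $r\mapsto\mathbb E[V(\epsilon/\sigma_1)\rho\{(\epsilon-r)/\sigma\}]$ has its unique minimum at $0$.*

*Let $m\to\infty$, $m\le n$, $\delta=o(n)$ and $1\le B\le\infty$. Then the minimiser of (2) over all subsets equals $\alpha_0$ with probability tending to one if and only if $\delta+n/m\to\infty$.*

In particular, one resample is enough when $p$ is fixed.

### 3.4 Robust COMBSS

The event in Theorem 1(a) concerns all subsets simultaneously. It therefore covers any data-dependent candidate set ranked by (2), including those generated by COMBSS (Moka et al., 2024). The probability that such a set contains $\alpha_0$ but a different model is selected tends to zero.

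## 4 Numerical Illustration

Take standard normal errors, bisquare weights with tuning constant $4.685$, and scales calibrated so that $\sigma_1=\sigma=1$. The constants are then functions of truncated normal moments, and no simulation is involved. We find $\tau^2\approx0.722$ and the values below.

| Loss | $A$ | $\Omega_{11}$ | $\Omega_{22}$ | $\det\Omega$ | $1/\{2A\nu(2)\}$ |
|---|---|---|---|---|---|
| $z^2$ | 0.915 | 0 | 1.053 | 0 | 0.260 |
| $\min(z^2,4)$ | 0.746 | 0.121 | 1.293 | 0.124 | 0.264 |

With the trimmed loss, $m=n/2$, $B=100$ and $\delta=2\log n$, the ratio $\Lambda_n/\log n$ tends to about $0.528$. Suppose that the non-zero coefficients are fixed and $p\asymp n^a$ with $0<a<1$. An exhaustive FAMM search is then consistent for $a$ below this value and inconsistent above it.

Since $t_n/A\ge1/\{2A\nu(1)\}\approx0.262$, the penalty $\delta=4\log p$ is above the threshold for every admissible $m$ and $B$.

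## 5 Conclusion

Fixing the MM-weights is compatible with consistent selection among all subsets in nearly linear dimension. The index (3) describes how the penalty, the resample size and the number of resamples substitute for one another.

Theorem 1 is a first-order result, and does not decide the boundary case $\Lambda_n\sim\log p$. It allows contamination of the responses through $F$, but it needs Gaussian predictors and does not cover contaminated leverage points. Condition (D) also omits the case in which $m$ is at most of order $\sqrt{ns}\log n$ and $B=o(\log p)$. We leave these cases open.

## References

Chen, J. and Chen, Z. (2008). Extended Bayesian information criteria for model selection with large model spaces. *Biometrika* 95, 759–771.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* I, 317–366.

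El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. *Proc. Natl. Acad. Sci.* 110, 14557–14562.

Feng, Y. and Yu, Y. (2019). The restricted consistency property of leave-$n_v$-out cross-validation for high-dimensional variable selection. *Statist. Sinica* 29. arXiv:1308.5390.

Huang, M., Muller, S. and Tarr, G. (2026). Robust best subset selection via fast approximate MM-estimation. arXiv:2606.27638.

Kim, Y., Kwon, S. and Choi, H. (2012). Consistent model selection criteria on high dimensions. *J. Mach. Learn. Res.* 13, 1037–1057.

Moka, S., Liquet, B., Zhu, H. and Muller, S. (2024). COMBSS: best subset selection via continuous optimization. *Stat. Comput.* 34, 75.

Müller, S. and Welsh, A. H. (2005). Outlier robust model selection in linear regression. *J. Amer. Statist. Assoc.* 100, 1297–1310.

Müller, S. and Welsh, A. H. (2009). Robust model selection in generalized linear models. *Statist. Sinica* 19, 1155–1170.

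Nelson, E. (1973). The free Markoff field. *J. Funct. Anal.* 12, 211–227.

Salibián-Barrera, M. and Van Aelst, S. (2008). Robust model selection using fast and robust bootstrap. *Comput. Statist. Data Anal.* 52, 5121–5135.

Shao, J. (1993). Linear model selection by cross-validation. *J. Amer. Statist. Assoc.* 88, 486–494.

Shao, J. (1996). Bootstrap model selection. *J. Amer. Statist. Assoc.* 91, 655–665.

Shin, W. and Park, S. (2026). Sparse regression distilled from a single robust fit. arXiv:2609.23937.

Smucler, E. (2016). Asymptotic statistical properties of redescending M-estimators in linear models with increasing dimension. arXiv:1612.05951.

Tropp, J. A. (2012a). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 389–434.

Tropp, J. A. (2012b). A comparison principle for functions of a uniformly random subspace. *Probab. Theory Related Fields* 153, 759–769.

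Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Yohai, V. J. (1987). High breakdown-point and high efficiency robust estimates for regression. *Ann. Statist.* 15, 642–656.

## Appendix A Theoretical Results

This appendix proves Theorem 1. The constants $c$ and $C$ do not depend on $n$, and "w.h.p." means with probability tending to one. A star denotes conditioning on the data. Besides the scalar Bernstein inequality, we use four standard results.

- A $k\times p$ standard Gaussian matrix has norm above $\sqrt k+\sqrt p+x$ with probability at most $e^{-x^2/2}$ (Davidson and Szarek, 2001).
- Let $S_i$ be independent, centred, symmetric $d\times d$ matrices with $\|S_i\|\le K$ and $\|\sum\mathbb ES_i^2\|\le v$. Then $\mathbb P(\|\sum S_i\|>x)\le2d\exp\{-x^2/(2v+2Kx/3)\}$ (Tropp, 2012a).
- Over a class of sets of VC dimension $d$, empirical means of the indicators times a fixed bounded function deviate uniformly from their expectations by $O_p(\sqrt{d/n})$ (Vershynin, 2018, Section 8.3).
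- If standard Gaussian vectors $\gamma,\tilde\gamma$ have cross-covariance $\varrho I$, then $\mathbb P(\gamma\in\mathcal E,\tilde\gamma\in\mathcal E)\le\mathbb P(\gamma\in\mathcal E)^{2/(1+|\varrho|)}$. This is hypercontractivity (Nelson, 1973).

### A.1 Notation and Invariance

**Positivity of $\nu$.** We show that either $\det\Omega>0$ or $\varphi_2=\varphi_1\neq0$. By (C) and continuity of $F$, $\varphi_1\ne0$. If $\det\Omega=0$, there is therefore a constant $c_0$ such that $\rho'(e/\sigma)=c_0e$ for $F$-almost every $e$ with $V(e/\sigma_1)>0$.

It follows that $\langle V\rho''\rangle=c_0\sigma\langle V\rangle$. Under (E.1), differentiate at the non-isolated points of this set. Under (E.2), positivity of $A$ forces $c_0=2/\sigma$, and then $V(\cdot/\sigma_1)f$ vanishes outside $(-b\sigma,b\sigma)$. Since $V'=0$ wherever $V=0$, we also have $\langle V'\rho'\rangle=c_0\sigma_1(\langle\psi'\rangle-\langle V\rangle)$. Substitution gives $\varphi_2=\varphi_1$.

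**Two regimes.** Passing to subsequences, assume that $\lambda/\log p$ and $B/\log p$ converge in $[0,\infty]$. In *Regime I*, the first limit is infinite and the second is positive, and we put $\mu_n=\lambda$. All other cases form *Regime II*, where $\mu_n=\log p$.

Let $\zeta_n^2=(p+\log n)\log n/m$. Condition (D) gives
$$
\zeta_n\to0,\qquad \zeta_n^2\lambda s\,\frac{\log p}{p}\le\frac{2\lambda s\log^2n\log p}{m}=o(\mu_n). \tag{4}
$$
Indeed, the last fraction is always $o(\lambda)$. If $B=o(\log p)$, then $ns\log^2n=o(m^2)$ and the fraction is $o(\log p)$.

**Coordinates.** Put $z_i=\Sigma^{-1/2}x_i$ and $\theta=\sqrt n\,\Sigma^{1/2}\beta$. Let $E_\alpha$ be the span of the columns of $\Sigma^{1/2}$ indexed by $\alpha$, and let $P_\alpha$ be its orthogonal projection. Write $E_0$ and $P_0$ when $\alpha=\alpha_0$.

We represent a coefficient vector $\beta'$ by $u=\sqrt n\,\Sigma^{1/2}(\beta'-\beta)$, and let $Z$ represent $\hat\beta$. Let $N_{\ell i}$ count the copies of observation $i$ in resample $\ell$, and set $N_{0i}=m/n$. Define
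$$
G_\ell=\frac{\sum_iN_{\ell i}v_iz_iz_i^\top}{m\langle V\rangle},\qquad
\xi_\ell=\frac{\sum_iN_{\ell i}v_ir_iz_i}{\sqrt m\,\langle V\rangle},\qquad
U_\ell=G_\ell Z+\sqrt\lambda\,\xi_\ell .
$$
By (1), $\xi_0=0$ and $\mathbb E_*\xi_\ell=0$. The WLS fit $u_{\ell,\alpha}$ minimises $u^\top G_\ell u-2U_\ell^\top u$ over $E_\alpha-\theta$. The rescaled criterion $M=nM_n/\hat\sigma^2$ is
$$
M(\alpha)=\delta p_\alpha+\sum_{\ell=0}^B\omega_\ell L(u_{\ell,\alpha}),\qquad
L(u)=\sum_iv_i\,\rho\Big(\frac{\epsilon_i-z_i^\top u/\sqrt n}{\hat\sigma}\Big).
$$
Under (E.2), the gradient $\nabla L$ is formed with the right derivative of $\rho$. Finally, put
$$
R=-\frac{\nabla L(0)}{2A},\quad Z^\circ=\frac1{\sqrt n}\sum_i\varphi_1(\epsilon_i)z_i,\quad R^\circ=\frac1{\sqrt n}\sum_i\varphi_2(\epsilon_i)z_i,\quad W^\circ=Z^\circ-R^\circ .
$$

**Invariance.** Replace every $z_i$ by $Oz_i$, where $O$ is orthogonal, and keep the errors. The law of the data is unchanged. By (B), so are the residuals, weights, scales and strata, and we may keep the same counts. The vectors $Z,R,Z^\circ,R^\circ,\xi_\ell,U_\ell$ are all multiplied by $O$, and $G_\ell$ becomes $OG_\ell O^\top$. Their joint law is thus rotation invariant.

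### A.2 Expansions

**Lemma 1.** *W.h.p., $\max_i\|z_i\|^2\le C(p+\log n)$ and*
$$
\Big\|\sum_ia_iz_iz_i^\top\Big\|\le C\big(p\|a\|_\infty+\sqrt n\,\|a\|_2\big)\quad\text{for all }a\in\mathbb R^n. \tag{5}
$$
*Let $\chi(e;\varsigma)$ be bounded, and Lipschitz in $\varsigma$ near $(\sigma_1,\sigma)$ uniformly in $e$. Then w.h.p., for all such $\varsigma$ and all $a$ with $\|a\|_\infty\le C$,*
$$
\Big\|\frac1n\sum_ia_iz_iz_i^\top-\mathbb E\chi(\epsilon;\varsigma)I\Big\|\le C\zeta_n+C\Big[\frac1n\sum_i\{a_i-\chi(\epsilon_i;\varsigma)\}^2\Big]^{1/2}. \tag{6}
$$

*Proof.* By the Gaussian norm bound and a union bound, w.h.p. every index set $\mathcal I$ of size $k$ satisfies
$$
\Big\|\sum_{i\in\mathcal I}z_iz_i^\top\Big\|\le C\{p+k\log(en/k)\}\le C\Big\{p+\sum_{i\le k}\log(en/i)\Big\}.
$$
Order the $|a_i|$ decreasingly and sum by parts. The left side of (5) is at most $C\{p\|a\|_\infty+\sum_i|a|_{(i)}\log(en/i)\}$, and Cauchy–Schwarz gives (5).

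For $a_i=\chi(\epsilon_i;\varsigma)$, apply Bernstein's inequality on a $1/4$-net of the sphere and a grid of $\varsigma$ with mesh $1/n$. The deviation is at most $C\{(p+\log n)/n\}^{1/2}\le C\zeta_n$. Inequality (5) extends this to all $\varsigma$ and $a$. ∎

**Lemma 2.**

*(a) The vectors $Z-Z^\circ$ and $R-R^\circ$ have norm $o_p(\sqrt p)$. Also $p^{-1}(W^\circ,R^\circ)^\top(W^\circ,R^\circ)\to\Omega$ in probability.*

*(b) For a scalar $g_n=1+o_p(1)$,*
$$
\max_\ell\|G_\ell-g_nI\|=O_p(\zeta_n),\quad \max_\ell\|U_\ell\|=O_p(\zeta_n\sqrt n),\quad \|P_0R\|^2+\sum_\ell\omega_\ell\|u_{\ell,\alpha_0}\|^2=O_p(\lambda s).
$$

*(c) Uniformly over correct $\alpha$, and over $u,d\in E_\alpha$ in any ball about $0$ of radius $o(\sqrt n)$,*
$$
L(u+d)-L(u)=\nabla L(u)^\top d+A\|d\|^2+o_p(\|d\|^2+p_\alpha-s+1).
$$

*(d) There is a scalar $A_n=A+o_p(1)$ such that $\Delta(u,u')=\nabla L(u')-\nabla L(u)-2A_n(u'-u)$ satisfies*
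$$
\sum_\ell\omega_\ell\|\Delta(0,u_{\ell,\alpha_0})\|^2=O_p(\zeta_n^2\lambda s)+o_p(p).
$$

*Proof under (E.1).* (a) We first replace estimated scales by their limits. Let $\chi(e;\varsigma)$ be $\psi(e/\varsigma_1)$ or $V(e/\varsigma_1)\rho'(e/\varsigma_2)$. The derivatives $\partial_1\chi$, $\partial_2\chi$ and $\partial_1\partial_2\chi$ in $\varsigma$ are bounded. Every bounded function $\chi_0$ satisfies $\mathbb E\|n^{-1/2}\sum_i\chi_0(\epsilon_i)z_i\|\le C\sqrt p$. Writing increments as integrals of these derivatives gives
$$
\mathbb E\sup_{\|\varsigma-(\sigma_1,\sigma)\|\le\eta}\Big\|n^{-1/2}\sum_i\{\chi(\epsilon_i;\varsigma)-\chi(\epsilon_i;\sigma_1,\sigma)\}z_i\Big\|\le C\eta\sqrt p. \tag{7}
$$

Put $d_i=z_i^\top Z/\sqrt n$. By (B) and (5), $n^{-1}\sum d_i^2=o_p(1)$. The mean value theorem, (1) and (6) give
$$
n^{-1/2}\sum_i\psi(\epsilon_i/\hat\sigma_1)z_i=\{\sigma_1^{-1}\langle\psi'\rangle I+o_p(1)\}Z,
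$$
with the error in operator norm. Together with (7), this proves the claim for $Z$, and shows that $\|Z\|=O_p(\sqrt p)$.

For $R$, write $\{v_i-V(\epsilon_i/\hat\sigma_1)\}\rho'(\epsilon_i/\hat\sigma)=-a_id_i$. The left side vanishes unless $|\epsilon_i|\le C+|d_i|$, and $|\rho'(e)|\le C|e|$. Hence
$$
|a_i|\le C,\qquad |a_i-\hat\sigma_1^{-1}V'(\epsilon_i/\hat\sigma_1)\rho'(\epsilon_i/\hat\sigma)|\le C|d_i|.
$$
By (6), $n^{-1}\sum a_iz_iz_i^\top=\sigma_1^{-1}\langle V'\rho'\rangle I+o_p(1)$. With (7), this proves the claim for $R$. Given the errors, the $p$ rows of $(W^\circ,R^\circ)$ are i.i.d. Gaussian with covariance $\Omega+o_p(1)$, which completes (a).

(b) Inequality (6) gives the bound for $G_0$. The vectors $\sqrt{v_i}(z_i^\top,r_i)^\top$ have squared norm at most $C(p+\log n)$ and a bounded second moment matrix. Apply the matrix Bernstein inequality to their resampled outer products, with a union bound over $\ell\le B\le n^C$. W.h.p., this gives $\|G_\ell-G_0\|\le C\zeta_n$ and $\|\xi_\ell\|\le C\zeta_n\sqrt m$ for all $\ell$. The first two claims follow.

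Next, $\mathbb E_*\|\xi_\ell\|^2=O_p(p)$, so $\sum\omega_\ell\|U_\ell\|^2=O_p(\lambda p)$. Given its norm, a rotation invariant vector has expected squared projection on $E_0$ equal to $s/p$ times its squared norm. Since $\|u_{\ell,\alpha_0}\|\le2\|P_0U_\ell\|$ w.h.p., Markov's inequality gives the last claim.

(c), (d) By (6), w.h.p. $\|\nabla^2L(u)-2A_nI\|\le C\{\zeta_n+(\|u\|+\|Z\|)/\sqrt n\}$ for all $u$. Both claims follow by integration and (b). ∎

### A.3 The Trimmed Loss

We now prove Lemma 2 under (E.2).

**Parts (a) and (b).** Here $\rho'(e/\varsigma_2)=(2e/\varsigma_2)1\{|e|\le b\varsigma_2\}$ away from the endpoints. Condition on the errors and order them by absolute value. The supremum over the indicator in (7) is then a maximum of partial sums of independent centred vectors. Doob's inequality gives (7) with $\sqrt\eta$ in place of $\eta$.

Since $F$ is continuous, $a_i-\sigma_1^{-1}V'(\epsilon_i/\sigma_1)\rho'(\epsilon_i/\sigma)$ has empirical mean square $o_p(1)$. So (6) applies with a function that does not depend on $\varsigma$. The rest of (a) and (b) is unchanged.

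**A uniform bound on the weights.** We claim that
$$
\max_i|v_i-V(\epsilon_i/\hat\sigma_1)|=O_p(\zeta_n). \tag{8}
$$
For $\varsigma_1$ on a grid of mesh $1/n$ near $\sigma_1$, let
$$
\Psi_{i,\varsigma_1}(u)=n^{-1/2}\sum_{i'\ne i}\psi\{(\epsilon_{i'}-z_{i'}^\top u/\sqrt n)/\varsigma_1\}z_{i'} .
$$
By Lemma 1, there is a fixed $\eta>0$ such that w.h.p. $-\nabla\Psi_{i,\varsigma_1}\succeq cI$ on $\|u\|\le\eta\sqrt n$, for all $i$ and $\varsigma_1$.

Let $Z_{i,\varsigma_1}$ be the zero of $\Psi_{i,\varsigma_1}$ in this ball if there is exactly one, and $0$ otherwise. It is independent of $z_i$. Hence w.h.p. $|z_i^\top Z_{i,\varsigma_1}|\le C\sqrt{\log n}\,\|Z_{i,\varsigma_1}\|$ for all $i$ and $\varsigma_1$.

At the grid point nearest $\hat\sigma_1$, equation (1) gives $\|\Psi_{i,\varsigma_1}(Z)\|\le C(\|z_i\|+1)/\sqrt n$. By strong convexity, the zero exists and lies within $C(\|z_i\|+1)/\sqrt n$ of $Z$. Therefore
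$$
\max_i|d_i|=O_p\big\{\sqrt{p\log n/n}+(p+\log n)/n\big\},
$$
which proves (8).

**Parts (c) and (d).** The function $\rho'$ is the distribution function of a signed measure $\pi$, with density $2$ on $[-b,b]$ and mass $-2b$ at each endpoint. For a unit vector $x$,
$$
x^\top\{\nabla L(u')-\nabla L(u)\}=\frac1{\hat\sigma\sqrt n}\int\sum_iv_iI_i(\hat\sigma a)\,z_i^\top x\;\pi(da),
$$
where $I_i(e)=1\{\epsilon_i<e+z_i^\top u'/\sqrt n\}-1\{\epsilon_i<e+z_i^\top u/\sqrt n\}$.

Fix $e$, $\varsigma_1$, $x$ and $u,u'$ of norm at most $\sqrt n$. Since $V(\cdot/\varsigma_1)f$ is Lipschitz, the sum $n^{-1/2}\sum_iV(\epsilon_i/\varsigma_1)I_i(e)z_i^\top x$ has mean
$$
V(e/\varsigma_1)f(e)\,x^\top(u'-u)+O\{(\|u\|+\|u'\|)\|u'-u\|/\sqrt n\}.
$$
Since $f$ is bounded, $\mathbb E|I_i(e)z_i^\top x|^k\le C^kk!\,\|u'-u\|/\sqrt n$ for $k\ge1$. By Bernstein's inequality, outside an event of probability $2\exp(-D)$, the sum deviates from its mean by at most
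$$
C\big\{(D\|u'-u\|/\sqrt n)^{1/2}+D/\sqrt n\big\}.
$$
The same deviation bound holds for $n^{-1/2}\sum_i|I_i(e)z_i^\top x|$, whose mean is $O(\|u'-u\|)$.

Take a union bound over a net of mesh $n^{-4}$ in $(e,\varsigma_1,u,u',x)$. Moving to the nearest net point changes an indicator only if $\epsilon_i$ lies within $n^{-2}$ of its threshold. The same Bernstein bound, applied to these slabs, limits their contribution to $CD/\sqrt n$. Finally, (8) and the bound on the absolute sum let us restore the weights $v_i$.

With $2A_n=\hat\sigma^{-1}\int V(\hat\sigma a/\hat\sigma_1)f(\hat\sigma a)\pi(da)$, we obtain uniformly
$$
|x^\top\Delta(u,u')|\le O_p(1)\Big\{\Big(\zeta_n+\frac{\|u\|+\|u'\|}{\sqrt n}\Big)\|u'-u\|+\Big(\frac{D\|u'-u\|}{\sqrt n}\Big)^{1/2}+\frac D{\sqrt n}\Big\}. \tag{9}
$$
We may take $D=Cp\log n$ for unrestricted vectors. We may take $D=Cp_\alpha\log n$ for $u,u',x\in E_\alpha$, simultaneously over correct $\alpha$.

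For (c), integrate (9) along the segment from $u$ to $u+d$. By Young's inequality, the last two terms contribute at most $\eta\|d\|^2+C_\eta D^2/n$ for any $\eta>0$. Condition (E.2) gives $p_\alpha^2\log^2n/n=o(p_\alpha-s+1)$ uniformly, and (c) follows.

For (d), take $D=Cp\log n$. By (b), the $\omega$-weighted sum of squares of the last two terms is $O_p(p\log n\sqrt{s/m}+p^2\log^2n/n)=o_p(p)$. The first term contributes $O_p(\zeta_n^2\lambda s)$. ∎

### A.4 The Bootstrap Scores

Choose $\Omega_0$ of full row rank with $\Omega_0^\top\Omega_0=\Omega$. Either $\Omega$ is invertible or $W^\circ=0$. In both cases, $(W^\circ,R^\circ)=\Phi_0\Omega_0$ for a matrix $\Phi_0$ with $\Phi_0^\top\Phi_0/p\to I$ in probability.

**Lemma 3.** *We have $\operatorname{Cov}_*(\xi_1)\preceq\{\tau^2+o_p(1)\}I$. There is also a deterministic $\eta_n\to0$, with $\eta_n\ge1/\log p$, that has the following property. For any given set $\mathcal B$ of at most $\log^2p$ resamples, the matrix $\Phi=((\xi_\ell/\tau)_{\ell\in\mathcal B},\Phi_0)$ satisfies, w.h.p.,*
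$$
\|\Phi^\top\Phi/p-I\|\le\eta_n. \tag{10}
$$

*Proof.* The covariance $C_*$ of $\xi_1$ equals $\langle V\rangle^{-2}n^{-1}\sum v_i^2r_i^2z_iz_i^\top$ minus a positive semidefinite matrix of rank at most $H$, formed from the stratum means. The first matrix is $\tau^2I+o_p(1)$ by (6). This proves the first claim, and gives $\operatorname{tr}C_*=\tau^2p+o_p(p)$.

Since $\xi_1$ is a sum of $m$ conditionally independent vectors and has mean zero,
$$
\operatorname{Var}_*\|\xi_1\|^2\le\frac C{mn}\sum_i\|z_i\|^4+2\operatorname{tr}C_*^2=O_p(p).
$$
Also $\mathbb E_*(\xi_1^\top\xi_2)^2=\operatorname{tr}C_*^2=O_p(p)$ and $\mathbb E_*\|\Phi_0^\top\xi_1\|^2=O_p(p)$. So $\Phi^\top\Phi/p$ differs from its conditional mean by $O_p(\log^2p/\sqrt p)$ in Frobenius norm. That mean is $I+o_p(1)$ in operator norm. ∎

### A.5 A Bound for All Subsets

Call a deterministic family of orthogonal projections *admissible* if it has at most $\binom pk$ members of rank $k$ for each $k$. The next lemma uses a known comparison between uniform and Gaussian frames (see Tropp, 2012b).

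**Lemma 4.** *Let $S=OS_0O^\top$, where $S_0$ is a fixed symmetric $p'\times p'$ matrix and $O$ is uniform on the orthogonal group. For a projection $P$ of rank $k$ and $\gamma\sim N(0,I)$,*
$$
\mathbb Ee^{-\operatorname{tr}(PS)}\le\big(\mathbb Ee^{-\gamma^\top S_0\gamma/p'}\big)^k. \tag{11}
$$
*Suppose instead that $S\succeq0$ has any rotation invariant law and $p'\ge p/2$. Then w.h.p., for all $P$ in an admissible family,*
$$
\operatorname{tr}(PS)\le C\operatorname{rank}(P)\,\frac{\log p}{p}\operatorname{tr}S. \tag{12}
$$

*Proof.* A $p'\times k$ standard Gaussian matrix factors as $\Gamma=U(\Gamma^\top\Gamma)^{1/2}$, where $U$ is a uniform frame independent of $\Gamma^\top\Gamma$. Hence
$$
\mathbb E\{\operatorname{tr}(\Gamma^\top S_0\Gamma)\mid U\}=p'\operatorname{tr}(U^\top S_0U).
$$
The last trace has the law of $\operatorname{tr}(PS)$, so Jensen's inequality gives (11).

For (12), condition on the spectrum and apply (11) to $-p'S/(4\operatorname{tr}S)$. The right side is at most $2^{k/2}$. Thus $p'\operatorname{tr}(PS)>12k\log p\operatorname{tr}S$ has probability at most $(\sqrt2p^{-3})^k$. Now sum over the family. ∎

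For a projection $P$ of rank $k$, define
$$
Q_\eta(P)=\frac{k\delta}A+(1-\eta)\sum_{\ell=0}^B\omega_\ell\|P(W^\circ+\sqrt\lambda\,\xi_\ell)\|^2-2(1+\eta)\|PR^\circ\|^2 .
$$

Its Gaussian counterpart with $B_0$ resamples is as follows. Let $\gamma=(\gamma',\gamma'')$ be standard Gaussian, with $\gamma'\in\mathbb R^{B_0}$, and put $(Y_1,Y_2)=\gamma''^\top\Omega_0$. Set
$$
q_\eta(\gamma)=(1-\eta)\Big\{Y_1^2+\frac1{B_0}\sum_{\ell=1}^{B_0}(Y_1+\tau\sqrt\lambda\,\gamma'_\ell)^2\Big\}-2(1+\eta)Y_2^2 .
$$
Put $x=2t(1-\eta)\tau^2\lambda/B_0$ and $g=1+1/(1+x)$. Integrating over $\gamma'$ gives
$$
\mathbb Ee^{-tq_\eta}=(1+x)^{-B_0/2}\,\mathbb E\exp\{2t(1+\eta)Y_2^2-t(1-\eta)gY_1^2\}. \tag{13}
$$
Let $\nu_\eta(g)$ be the largest eigenvalue of $\operatorname{diag}\{-(1-\eta)g,2(1+\eta)\}\Omega$. The last expectation in (13) is finite exactly when $2t\nu_\eta(g)<1$. It is then at most $\{1-2t\nu_\eta(g)\}^{-1/2}$. The function $\nu_\eta$ is non-increasing, and tends to $\nu$ uniformly on $[1,2]$ as $\eta\to0$.

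**Lemma 5.** *If $\liminf\Lambda_n/\log p>1$, there is an $\eta>0$ with the following property. For any admissible family, w.h.p. all its members satisfy $Q_\eta(P)\ge\eta\operatorname{rank}(P)\mu_n$.*

*Proof.* Put $B_0=B$ if $B\le\eta_n^{-1/2}\log p$, and $B_0=\lfloor\eta_n^{-1/4}\log p\rfloor$ otherwise. Divide the resamples into blocks of size $B_0$ and discard the remainder. Call a block *good* if it satisfies (10). By Lemma 3 and Markov's inequality, the good blocks contain a fraction $1-o_p(1)$ of the resamples.

The discarded terms of $Q_\eta$ are non-negative. So w.h.p. $Q_\eta(P)\ge k\delta/A+\operatorname{tr}(PS)$ for all $P$, where $S$ is the average over good blocks $\mathcal B$ of
$$
S_{\mathcal B}=(1-2\eta)\Big\{W^\circ W^{\circ\top}+\frac1{B_0}\sum_{\ell\in\mathcal B}(W^\circ+\sqrt\lambda\xi_\ell)(W^\circ+\sqrt\lambda\xi_\ell)^\top\Big\}-2(1+2\eta)R^\circ R^{\circ\top}.
$$
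Condition on the Gram matrix of $W^\circ,R^\circ,\xi_1,\dots,\xi_B$. This determines the good blocks, and leaves $S$ uniformly rotated.

For $\gamma\sim N(0,I_p)$, we have $\gamma^\top S_{\mathcal B}\gamma/p=q_{2\eta}(\Phi^\top\gamma/\sqrt p)$. By (10), the density of $\Phi^\top\gamma/\sqrt p$ is at most
$$
\{(1+\eta_n)/(1-\eta_n)\}^{(B_0+2)/2}=p^{o(1)}
$$
times the $N(0,(1+\eta_n)I)$ density. Now use Markov's inequality, (11), and convexity over the blocks. The conditional probability that $k\delta/A+\operatorname{tr}(PS)<\eta k\mu_n$ is at most
$$
\big\{p^{o(1)}\,e^{t\eta\mu_n-t\delta/A}\,\mathbb Ee^{-t(1+\eta_n)q_{2\eta}}\big\}^k. \tag{14}
$$
It suffices to make the braces at most $p^{-1-c}$, because $\sum_{k\ge1}\binom pkp^{-(1+c)k}\to0$.

In Regime I, take $t=K\log p/\lambda$, which tends to zero. Since $B_0\ge c\log p$, formula (13) bounds the expectation in (14) by $Cp^{-3}$ when $K$ is large and $\eta\le1/4$. Then take $\eta\le1/K$.

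In Regime II, replacing $B$ by $B_0$ changes $t_n$ and $\Lambda_n$ by factors $1+o(1)$. Indeed, if $B_0\ne B$ then $\lambda=O(\log p)=o(B_0)$. We may therefore compute both with $B_0$.

Take $t=(1-\eta')t_n$, with $\eta'$ small and then $\eta$ much smaller. The value of $x$ in (13) is below $2t_n\tau^2\lambda/B_0$. Hence $2t(1+\eta_n)\nu_{2\eta}(g)\le1-\eta'/2$ for large $n$. By concavity of the logarithm, the braces in (14) are at most
$$
p^{o(1)+C\eta}\exp\{-(1-\eta')(1-2\eta)\Lambda_n\}\le p^{-1-c}.\qquad∎
$$

### A.6 Correct Models

For $\alpha\supsetneq\alpha_0$, put $\Pi_\alpha=P_\alpha-P_0$ and $k=p_\alpha-s$. These projections form an admissible family.

**Lemma 6.** *For each fixed $\eta\in(0,1)$, uniformly over $\alpha\supsetneq\alpha_0$,*
$$
Q_\eta(\Pi_\alpha)-o_p(k\mu_n)\le\frac{M(\alpha)-M(\alpha_0)}A\le Q_{-\eta}(\Pi_\alpha)+o_p(k\mu_n).
$$

*Proof.* Fix $\ell$, write $u^0=u_{\ell,\alpha_0}$, and split $G_\ell$ into blocks $G_{00},G_{01},G_{10},G_{11}$ along $E_0\oplus E_0^\perp$. Put $K_\ell=G_{00}^{-1}G_{01}$ and
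$$
\tilde U_\ell=P_0^\perp U_\ell-G_{10}u^0,\qquad
\tilde R_\ell=-\frac1{2A}(P_0^\perp-K_\ell^\top P_0)\nabla L(u^0).
$$
Neither vector depends on $\alpha$.

Eliminating the $E_0$ coordinates gives $u_{\ell,\alpha}-u^0=d-K_\ell d$. Here $d$ minimises $d^\top(G_{11}-G_{10}K_\ell)d-2\tilde U_\ell^\top d$ over the range of $\Pi_\alpha$. By Lemma 2(b), $\|K_\ell\|$ and $\|G_{10}\|$ are $O_p(\zeta_n)$, and $d=\Pi_\alpha\tilde U_\ell+o_p(\|\Pi_\alpha\tilde U_\ell\|)$. Lemma 2(c) now gives, uniformly in $\ell$ and $\alpha$,
$$
\frac{L(u_{\ell,\alpha})-L(u^0)}A=\{1+o_p(1)\}\|\Pi_\alpha(\tilde U_\ell-\tilde R_\ell)\|^2-\{1+o_p(1)\}\|\Pi_\alpha\tilde R_\ell\|^2+o_p(k). \tag{15}
$$

Define the error vectors
$$
e_\ell=\tilde U_\ell-P_0^\perp(Z^\circ+\sqrt\lambda\xi_\ell)=P_0^\perp(G_\ell Z-Z^\circ)-G_{10}u^0,\qquad e'_\ell=\tilde R_\ell-P_0^\perp R^\circ,
$$
and let $S=\sum_\ell\omega_\ell(e_\ell e_\ell^\top+e'_\ell e_\ell'^\top)$. We have $\nabla L(u^0)=-2AR+2A_nu^0+\Delta(0,u^0)$ and $P_0^\perp u^0=0$. Lemma 2 therefore gives
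$$
\operatorname{tr}S=o_p(p)+O_p(\zeta_n^2\lambda s).
$$
The law of $S$ is invariant under rotations of $E_0^\perp$. By (12) and (4), $\operatorname{tr}(\Pi_\alpha S)=o_p(k\mu_n)$ uniformly.

Sum (15) with weights $\omega_\ell$. The result follows from $|\|a+e\|^2-\|a\|^2|\le(\eta/2)\|a\|^2+C_\eta\|e\|^2$. ∎

Under the hypothesis of Theorem 1(a), Lemmas 5 and 6 show that w.h.p. $\alpha_0$ beats every other correct model.

### A.7 Incorrect Models

Assume the hypotheses of Theorem 1(a). Since $\Lambda_n\le C(\delta+\lambda)$, we have $\log p=O(\delta+\lambda)$. By Lemma 2,
$$
M(\alpha_0)=2L(0)+\delta s+O_p(\lambda s). \tag{16}
$$
For an incorrect model, let $J=\alpha_0\setminus\alpha$ and $w_\alpha=(I-P_\alpha)\theta$. Let $\theta_J$ be the part of $\theta$ due to the coefficients in $J$. Then
$$
w_\alpha=(I-P_\alpha)\theta_J,\qquad \|w_\alpha\|^2\ge\kappa\max(n\beta_{\min}^2,\|\theta_J\|^2).
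$$
Every $u\in E_\alpha-\theta$ has $\|u\|\ge\|w_\alpha\|$.

**Distant models.** Fix $c_1>0$. Let $h_K$ be $h$ with $\min(\rho,K)$ in place of $\rho$. These functions are continuous on $[0,\infty]$ and increase to $h$, and $h(\infty)\ge h(1)>h(0)$. By compactness, $\inf_{r\ge c_1}h_K(r)>h(0)$ for some $K$.

In the truncated loss, replacing $v_i$ by $V(\epsilon_i/\sigma_1)$ and $\hat\sigma$ by $\sigma$ costs $o_p(n)$, uniformly in $u$. That loss is a mixture of indicators of the sets $\{|\epsilon-z^\top u/\sqrt n|>a\}$, which have VC dimension $O(p)$. Hence $L(u)\ge nh_K(\|u\|/\sqrt n)-o_p(n)$ uniformly.

Also $L(0)=nh(0)+o_p(n)$, because $|v_i-V(\epsilon_i/\hat\sigma_1)|\rho(\epsilon_i/\hat\sigma)\le C(|d_i|+d_i^2)$. By (16) and (F), w.h.p. $\alpha_0$ beats all models with $\|w_\alpha\|\ge c_1\sqrt n$. This remains true if $c_1\to0$ slowly enough. We may thus assume $\|w_\alpha\|=o(\sqrt n)$ uniformly.

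**The linear term.** We claim that, uniformly over incorrect $\alpha$,
$$
|R^\top w_\alpha|\le\|w_\alpha\|\big\{O_p(\sqrt{s+\log p})+o_p(\sqrt{p_\alpha\log p})\big\}. \tag{17}
$$
A direct union bound would give only $O_p$ in the last term, so we approximate the $w_\alpha$ by a smaller set. The empty model is immediate. Let $k=p_\alpha\ge1$ and $\vartheta=(\log p)^{-1/4}$, and let $c_j$ be column $j$ of $\Sigma^{1/2}$. Starting from $w=\theta_J$, iterate
$$
w\longmapsto w-\sum_{j\in\alpha}(c_j^\top w)\,c_j\,1\big\{|c_j^\top w|>\vartheta\|\theta_J\|/\sqrt k\big\}.
$$

Since $\sum_{j\le p}c_jc_j^\top\preceq I$, no step increases $\|w\|$. For the same reason, at most $k/\vartheta^2$ indices $j\le p$ exceed the threshold. Given $J$, $k$ and the current vector, a step therefore has at most $2^{k/\vartheta^2}$ possible outcomes as $\alpha$ varies.

Without the threshold, a step fixes $w_\alpha$ and contracts $E_\alpha$ by the factor $1-\kappa$. The threshold changes a step by at most $\vartheta\|\theta_J\|$. After $\lceil\kappa^{-1}\log\log p\rceil$ steps, we reach a vector $\bar w_\alpha$ with
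$$
\bar w_\alpha-w_\alpha\in E_\alpha,\qquad\|\bar w_\alpha-w_\alpha\|\le C\vartheta\|\theta_J\|.
$$

For each $k$, there are at most $2^s\exp\{o(k\log p)\}$ such vectors, all deterministic. The direction of $R$ is uniform, so $\mathbb P(\sqrt p\,|R^\top x|>a\|R\|)\le2e^{-a^2/2}$ for each unit vector $x$. As $\|R\|=O_p(\sqrt p)$, a union bound gives the estimate (17) for $R^\top\bar w_\alpha$. By (12), $\|P_\alpha R\|=O_p(\sqrt{k\log p})$ uniformly, which controls $R^\top(\bar w_\alpha-w_\alpha)$. This proves (17).

**Nearby models.** The WLS equations and Lemma 2(b) give
$$
u_{\ell,\alpha}=-w_\alpha+P_\alpha U_\ell+o_p(\|w_\alpha\|+\|P_\alpha U_\ell\|),
$$
with the remainder in $E_\alpha$. Apply Lemma 2(c) at $0$, in the model $\alpha\cup\alpha_0$. It shows that $\{L(u_{\ell,\alpha})-L(0)\}/A$ equals
$$
\|w_\alpha\|^2+2R^\top w_\alpha+\|P_\alpha(U_\ell-R)\|^2-\|P_\alpha R\|^2,
$$
up to an error $o_p(\|w_\alpha\|^2+\|P_\alpha U_\ell\|^2+\|P_\alpha R\|^2+p_\alpha+1)$.

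The vectors $G_\ell Z-Z^\circ$ and $R-R^\circ$ are jointly rotation invariant, and uniformly $o_p(\sqrt p)$. Using (12) as in Lemma 6, we obtain
$$
\frac{M(\alpha)-2L(0)}A\ge\tfrac32\|w_\alpha\|^2+4R^\top w_\alpha+Q_\eta(P_\alpha)-o_p(p_\alpha\log p+1).
$$
By (17), $4|R^\top w_\alpha|\le\|w_\alpha\|^2+O_p(s+\log p)+o_p(p_\alpha\log p)$. Lemma 5, applied to the family $\{P_\alpha\}$, absorbs the terms $o_p(p_\alpha\log p)$. With (16), this gives
$$
M(\alpha)-M(\alpha_0)\ge\tfrac12A\kappa\,n\beta_{\min}^2-O_p\{s(\delta+\lambda)\}
$$
uniformly. The right side is positive w.h.p. by (F), which proves Theorem 1(a). ∎

### A.8 Inconsistency Below the Threshold

Assume $\limsup\Lambda_n/\log p<1$. This excludes Regime I, so $\mu_n=\log p$.

For $j\notin\alpha_0$, let $a_j$ be a unit vector spanning the range of $\Pi_{\alpha_0\cup\{j\}}$. The Gram matrix of the $a_j$ is a normalised Schur complement of $\Sigma$, so $\sum_{j'}(a_j^\top a_{j'})^2\le\kappa^{-2}$. Greedy selection gives a set $\mathcal J$ of at least $cp/\log^4p$ indices with $|a_j^\top a_{j'}|\le\log^{-2}p$ for distinct members. By passing to a subsequence, it suffices to treat two cases.

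**Case 1: $B\le\eta_n^{-1/2}\log p$.** Take $B_0=B$, and form $\Phi$ from all the resamples. On the event (10), write $\Phi=OT_\Phi$. Here $O$ has orthonormal columns, and $T_\Phi$ is block upper triangular with two symmetric positive definite diagonal blocks, the first of size $B$.

By invariance, $O$ is uniform and independent of $T_\Phi$. Off the event (10), draw $O$ uniformly. Let $T_\Gamma$ be the corresponding factor of an independent standard Gaussian matrix. Then $\Gamma=OT_\Gamma$ is standard Gaussian. W.h.p., $\Phi=\Gamma T$ for a block upper triangular $T$ with $\|T-I\|\le C\eta_n$.

Put $\gamma_j=(\gamma_j',\gamma_j'')=\Gamma^\top a_j$. Triangularity gives
$$
\|(a_j^\top\xi_\ell/\tau)_{\ell\le B}-\gamma_j'\|\le C\eta_n\|\gamma_j'\|,\qquad
\|\Phi_0^\top a_j-\gamma_j''\|\le C\eta_n\|\gamma_j\|.
$$
The second bound is uniformly $o_p(\sqrt{\log p})$, since $\max_j\|\gamma_j\|^2=O_p(B+\log p)$. The first causes only a relative error, because $\tau^2\lambda\|\gamma_j'\|^2/B$ is at most twice the expression in braces in $q_\eta(\gamma_j)$. Lemma 6 therefore gives, uniformly in $j$,
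$$
\{M(\alpha_0\cup\{j\})-M(\alpha_0)\}/A\le\delta/A+q_{-2\eta}(\gamma_j)+o_p(\log p). \tag{18}
$$

Let $\mathcal E=\{\gamma:\delta/A+q_{-2\eta}(\gamma)<-\eta\log p\}$. Take $t=(1+\eta')t_n$, with $\eta'$ small and then $\eta$ much smaller. The value of $x$ in (13) now exceeds $2t_n\tau^2\lambda/B$. Hence $2t\nu_{-2\eta}(g)>1$ and $\mathbb Ee^{-tq_{-2\eta}}=\infty$.

The form $q_{-2\eta}$ has at most one negative eigenvalue. So it equals $q_+-\nu_*\gamma_0^2$, where $\nu_*\ge1/(2t)$, $q_+\ge0$, and $\gamma_0$ is a standard normal variable independent of $q_+$. We also have
$$
q_{-2\eta}\le(1+3\eta)\tau^2\lambda\|\gamma'\|^2/B+C_\eta\|\gamma''\|^2 .
$$
By monotonicity of eigenvalues, the right side bounds the spectrum of $q_+$. Put $t'=(1+\eta')t$ and use $\mathbb P(\gamma_0^2>y)\ge ce^{-(1+\eta')y/2}$. Then
$$
\mathbb P(\mathcal E)\ge c\,e^{-t'(\delta/A+\eta\log p)}\,\mathbb Ee^{-t'q_+}\ge c\,p^{-t'\eta}\exp\{-(1+\eta')^2(1+3\eta)\Lambda_n\}\ge p^{-1+c'}
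$$
for some $c'>0$ and all large $n$.

The expected number of $j\in\mathcal J$ with $\gamma_j\in\mathcal E$ thus diverges. For distinct $j,j'\in\mathcal J$, hypercontractivity gives
$$
\mathbb P(\gamma_j\in\mathcal E,\gamma_{j'}\in\mathcal E)\le e^{2/\log p}\,\mathbb P(\mathcal E)^2 .
$$
By Chebyshev's inequality, w.h.p. some $\gamma_j$ lies in $\mathcal E$. The right side of (18) is then negative w.h.p.

**Case 2: $B>\eta_n^{-1/2}\log p$.** Here $\lambda=O(\log p)=o(B)$. Hence $t_n\to1/\{2\nu(2)\}$ and $\Lambda_n\sim t_n(\delta/A+\tau^2\lambda)$. Repeat the construction with $\Phi=\Phi_0$, and with
$$
(1+2\eta)(2Y_1^2+\tau^2\lambda)-2(1-2\eta)Y_2^2
$$
in place of $q_{-2\eta}$. Its quadratic part has negative eigenvalue $-\nu_{-2\eta}(2)$, and any other eigenvalue is bounded. The same tail bound gives $\mathbb P(\mathcal E)\ge p^{-1+c'}$. So w.h.p. some $j$ has $\gamma_j\in\mathcal E$, and it can be chosen without using the resamples.

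Given the data and this choice, the $a_j^\top\xi_\ell$ are i.i.d. and centred. Their variance is at most $\tau^2+o_p(1)$. Their fourth moment is $O_p(1)$, since $\max_i\|z_i\|^2/m=o_p(1)$. As $B\to\infty$ and $(a_j^\top W^\circ)^2=O_p(\log p)$, Chebyshev's inequality gives
$$
\frac1B\sum_{\ell=1}^B\{a_j^\top(W^\circ+\sqrt\lambda\xi_\ell)\}^2\le(a_j^\top W^\circ)^2+\tau^2\lambda+o_p(\log p).
$$
Lemma 6 now gives $M(\alpha_0\cup\{j\})<M(\alpha_0)$ w.h.p. This proves Theorem 1(b). ∎

## Appendix B Fixed Dimension

We prove Theorem 2, keeping the notation of Appendix A.

**Expansions.** Cauchy–Schwarz and the bounded fourth moments give $\|\sum a_iz_iz_i^\top\|\le C\sqrt n\|a\|_2$. By the law of large numbers, (6) holds with $o_p(1)$ in place of $\zeta_n$. The functions in (7) and their scale derivatives are odd in $e$, so symmetry of the errors gives (7).

The proof of Lemma 2 then yields $Z=Z^\circ+o_p(1)$, $R=R^\circ+o_p(1)$, $G_0=I+o_p(1)$ and
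$$
\|\nabla^2L(u)-2AI\|\le o_p(1)+C\|u\|/\sqrt n .
$$
For a unit vector $a$, the central limit theorem gives $(a^\top W^\circ,a^\top R^\circ)\Rightarrow N(0,\Omega)$.

Fix $\eta>0$. Call a resample *bad* if $\|G_\ell-I\|>\eta$ or $\|\xi_\ell\|>\eta\sqrt m$. Split the summands according to whether $\|z_i\|\le K$. Apply Hoeffding's inequality to the bounded part and Chebyshev's inequality to the rest. Letting $K\to\infty$ gives $\mathbb P_*(\text{bad})=o_p(1/m)$.

Since $0\le L\le Cn$, bad resamples contribute $o_p(\lambda)$ to $M$, whatever $B$ is. They also contribute $o_p(\lambda)$ to $Q_0$, because $\mathbb E_*\|\xi_\ell\|^4=O_p(1)$. On the other resamples, the quadratic expansion of a correct model has total error $\eta\,O_p(\lambda)$. As $\eta$ is arbitrary, every correct model satisfies
$$
M(\alpha)-M(\alpha_0)=AQ_0(\Pi_\alpha)+o_p(\lambda). \tag{19}
$$
In the same way, $M(\alpha_0)=2L(0)+\delta s+O_p(\lambda)=2L(0)+o_p(n)$.

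**Incorrect models.** By the Paley–Zygmund inequality, for every unit vector $a$, a fixed positive fraction of the observations have $|a^\top z_i|\ge1/2$. The uniquely minimised function in Theorem 2 is continuous and tends to its supremum at $\pm\infty$. The VC bound therefore gives $L(u)\ge L(0)+cn$ w.h.p., uniformly over $\|u\|\ge c_1\sqrt n$. Since $\beta$ is fixed, this excludes all incorrect models.

**Sufficiency.** Along a subsequence on which $\lambda$ is bounded, $\delta\to\infty$. Then (19) is positive w.h.p. for each $\alpha\supsetneq\alpha_0$.

Suppose instead that $\lambda\to\infty$, and take a unit vector $a$ in the range of $\Pi_\alpha$. By (19),
$$
\frac{M(\alpha)-M(\alpha_0)}{A\lambda}\ge\frac1B\sum_{\ell\ge1}(a^\top\xi_\ell)^2-o_p(1). \tag{20}
$$
Up to a constant factor and $o_p(1)$, $\operatorname{Var}_*(a^\top\xi_1)$ is the within-stratum variance of the numbers $\psi(\epsilon_i/\sigma_1)a^\top z_i$.

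W.h.p., at least $cn$ of these numbers are non-zero and have $|a^\top z_i|\ge1/2$. The law of $\psi(\epsilon/\sigma_1)$ has no non-zero atom. By the VC bound for intervals, w.h.p. no $H$ intervals of a sufficiently small fixed length contain more than half of those numbers. The variance is therefore bounded away from zero.

The conditional central limit theorem now shows that $\mathbb P_*(|a^\top\xi_1|\le\eta)\le C\eta+o_p(1)$. By Markov's inequality, the average in (20) is below $\eta^2/2$ with probability at most $2C\eta+o(1)$, for any $B$. Hence (20) is positive w.h.p.

**Necessity.** Suppose that $\delta+\lambda$ is bounded along a subsequence. Take $\alpha=\alpha_0\cup\{j\}$, and let the unit vector $a$ span the range of $\Pi_\alpha$. W.h.p., the average in (20) is at most $C$ with conditional probability at least $1/2$. On that event, (19) gives
$$
\{M(\alpha)-M(\alpha_0)\}/A\le C+3(a^\top W^\circ)^2-2(a^\top R^\circ)^2+o_p(1).
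$$
Either $\Omega$ is invertible, or $\Omega_{11}=0<\Omega_{22}$. In both cases the right side is negative with probability bounded away from zero, so FAMM is inconsistent. ∎
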